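\documentclass[a4paper,leqno]{amsart}

\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\sK}{\mathscr{K}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\se}{\sigma_{\mathrm{ess}}}
\newcommand{\sle}{\sigma_{\mathrm{le}}}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title[Stability of Krylov solvability and of its failure]
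{Stability of Krylov solvability, and of its failure, for bounded inverse linear problems on Hilbert space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An inverse linear problem $Af=g$ is Krylov solvable if it has a solution in the closed span of $g,Ag,A^2g,\dots$. Caruso and Michelangeli proved that this property survives small perturbations when $A$ is of $\sK$-class, that is, when the origin lies in the unbounded component of its resolvent set. For bounded operators on an infinite-dimensional complex Hilbert space and non-zero data, we prove that this condition is also necessary, and we compute the exact stability radius, which does not depend on the datum. Outside the $\sK$-class, Krylov solvability fails after suitable perturbations of $A$ that are arbitrarily small in any given Schatten norm of index $p>1$; this is false in general for $p=1$. We then characterise the problems for which the failure of Krylov solvability is stable. Every other problem becomes Krylov solvable after a compact perturbation of $A$ of arbitrarily small operator norm, which in general cannot be taken small in a Schatten norm of finite index.
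\end{abstract}


\maketitle

\section{Introduction}\label{sec:intro}

Many algorithms for the inverse linear problem $Af=g$ have access to the operator $A$ only through its repeated action on the datum $g$. Their approximants therefore belong to the `\emph{Krylov subspace}'
\[
 \cK(A,g)\;:=\;\spn\{A^kg\,|\,k\in\mathbb{N}_0\}\,,
\]
and they can converge to a solution only if $Af=g$ for some $f\in\overline{\cK(A,g)}$. If such an $f$ exists, the problem, or the pair $(A,g)$, is called `\emph{Krylov solvable}'. For invertible matrices this is automatic. In infinite dimensions it can fail even for unitary operators, and since $A$ and $g$ are seldom known exactly, one would like to know whether the answer is the same for all nearby problems.

This question was raised by Caruso and Michelangeli \cite{CM}. They showed by examples that Krylov solvability can be gained or lost in a norm limit, and they singled out a class of operators for which it is stable. Following \cite{CMN}, a bounded operator $A$ is of `$\sK$-\emph{class}' if its spectrum lies in a bounded open set $\mathcal{W}$ such that $0\notin\overline{\mathcal{W}}$ and $\C\setminus\mathcal{W}$ is connected. Their stability theorem \cite[Theorem 4.1]{CM}, see also \cite[Theorem 5.1]{CMbook}, asserts that for such an $A$ there is $\varepsilon_A>0$ for which all the problems $A'f'=g$ with $\|A'-A\|_\op<\varepsilon_A$ are Krylov solvable, and it bounds $\|f'-f\|$. The radius $\varepsilon_A$ comes from the upper semi-continuity of the spectrum and is not evaluated, and the theorem says nothing outside the $\sK$-class.

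The position of the origin relative to the spectrum is a classical theme in the theory of polynomial iterations \cite{Nev}, and the effect of compact perturbations on the convergence of GMRES is estimated in \cite{Ble}. The Krylov solvability of $\sK$-class problems was recently extended to Banach spaces by Caruso \cite[Corollary 3.3]{Car}. A different perturbative criterion \cite[Proposition 7.7]{CM}, reviewed in \cite[Sect.~2.4]{CMopen}, assumes that the Krylov subspaces themselves converge in the weak gap metric. For a fixed operator, the weak approximation of $A^{-1}$ by polynomials in $A$ was studied by Feintuch \cite{Fei}. We know of no earlier necessary and sufficient condition for the stability of Krylov solvability, or of its failure.

We give both conditions here, for bounded $A$ on an infinite-dimensional Hilbert space and $g\neq0$.
\begin{itemize}
 \item[(I)] Krylov solvability is stable in operator norm if and only if $A$ is of $\sK$-class. The optimal $\varepsilon_A$ is the same for every $g\neq 0$. It is the smaller of $\|A^{-1}\|_\op^{-1}$ and the level at which the essential pseudospectrum of $A$ encloses the origin (Theorem \ref{thm:loss}(i)).
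 \item[(II)] Stability still forces $A$ to be of $\sK$-class if perturbations are measured in a Schatten norm of index $p>1$, or in any symmetric norm that is not equivalent to the trace norm (Theorem \ref{thm:loss}(ii)). For the trace norm it does not (Proposition \ref{prop:trace}).
 \item[(III)] The failure of Krylov solvability is stable if and only if the origin is enclosed by the set of those $\lambda$ for which $A-\lambda$ is bounded below and $g\notin\ran(A-\lambda)$. Otherwise, Krylov solvability is attained by a compact perturbation of $A$ of arbitrarily small operator norm (Theorem \ref{thm:gain}). Here the operator norm cannot be replaced by a Schatten norm of finite index (Proposition \ref{prop:schatten}).
\end{itemize}

The closest precedents in method belong to the approximation theory of Hilbert space operators. They are Herrero's description of the closure of the set of cyclic operators \cite{Her}, the simple models of Apostol and Morrel \cite{AM}, and the work of Conway and Morrel \cite{CoMo} on the interior and closure of the sets of operators having roots or logarithms, where separation of $0$ from $\infty$ also appears. Those results concern an operator alone. Here the vector is prescribed as well, and the condition in (III) depends on it. We rely on Wolff's theorem on harmonic measure \cite{Wol}, on Voiculescu's non-commutative Weyl--von Neumann theorem \cite{Voi76}, and on the theorem of Apostol, Foia\c{s} and Voiculescu \cite{AFV}. Each is stated where it is used.

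The main theorems are formulated in Section \ref{sec:main}, and Section \ref{sec:prelim} contains elementary facts and examples. The loss and the gain of Krylov solvability are treated in Sections \ref{sec:loss} and \ref{sec:gain}, the two counterexamples in Section \ref{sec:sharp}, and the remaining questions in Section \ref{sec:concl}.

\medskip

\textbf{Notation.} Throughout, $\cH$ is an infinite-dimensional complex Hilbert space, not necessarily separable, and $\cB(\cH)$ is the algebra of its bounded operators. Scalar products are linear in the second entry, and $|u\rangle\langle v|$ is the map $x\mapsto\langle v,x\rangle u$. We write $\|\cdot\|_p$ for the Schatten norms and $\se(A)$ for the spectrum of the class $[A]$ of $A$ in the Calkin algebra. For a non-invertible element $a$ of a Banach algebra, $\|a^{-1}\|^{-1}$ means zero. The open disc with centre $z$ and radius $r$ is $\D(z,r)$, and the letter $q$ is reserved for polynomials.

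\section{Krylov solvability from the point of view of stability}\label{sec:main}

For a compact set $L\subset\C$, let $\widehat{L}$ be the union of $L$ with the bounded components of its complement. Equivalently, $z\in\widehat{L}$ if and only if $|q(z)|\leqslant\max_L|q|$ for all $q$. We say that a set $X\subset\C$ `\emph{encloses the origin}' if $0\in\widehat{L}$ for some compact $L\subset X$. This includes the case $0\in X$.

\subsection{Perturbations that destroy Krylov solvability}

The `\emph{stability radius}' of a problem is
\[
 r(A,g)\;:=\;\inf\big\{\|E\|_\op\,\big|\,E\in\cB(\cH),\ (A+E,g)\text{ is not Krylov solvable}\big\}\,.
\]
To evaluate it we use the continuous function $\nu_A(z):=\|([A]-z)^{-1}\|^{-1}$ and the essential pseudospectra
\[
 \Sigma_t(A)\;:=\;\{z\in\C\,|\,\nu_A(z)\leqslant t\}\,,\qquad t\geqslant0\,.
\]
These compact sets increase with $t$, and $\Sigma_0(A)=\se(A)$. Set
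\[
 \kappa(A)\;:=\;\inf\{t\geqslant0\,|\,\Sigma_t(A)\text{ encloses the origin}\}\,.
\]

We also consider stronger norms. Let $\Phi$ be a symmetric norming function \cite[Chapter III]{GK}, with $\Phi(1,0,0,\dots)=1$. For compact $E$ let $\|E\|_\Phi\in[0,\infty]$ be the value of $\Phi$ on the singular values of $E$, so that $\|E\|_\op\leqslant\|E\|_\Phi\leqslant\|E\|_1$. Define $r_\Phi(A,g)$ like $r(A,g)$, but with compact $E$ and the norm $\|E\|_\Phi$. We shall assume Kuroda's condition \cite{Kur}
\begin{equation}\label{eq:kuroda}
 \lim_{n\to\infty}\frac{\Phi(\mathbf{1}_n)}{n}\;=\;0\,,
\end{equation}
where $\mathbf{1}_n$ consists of $n$ ones followed by zeros. It means that $\|\cdot\|_\Phi$ is not equivalent to the trace norm, and it holds for $\|\cdot\|_p$ when $1<p\leqslant\infty$.

\begin{theorem}\label{thm:loss}
Let $A\in\cB(\cH)$ and $g\in\cH\setminus\{0\}$.
\begin{itemize}
 \item[(i)] One has
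 \begin{equation}\label{eq:radius}
  r(A,g)\;=\;\min\big\{\|A^{-1}\|_\op^{-1},\,\kappa(A)\big\}\,.
 \end{equation}
 This number is positive if and only if $A$ is of $\sK$-class. If $\|E\|_\op<r(A,g)$, then $A+E$ is of $\sK$-class.
 \item[(ii)] If $\Phi$ satisfies \eqref{eq:kuroda}, then
 \[
  r_\Phi(A,g)\;=\;\begin{cases}\|A^{-1}\|_\op^{-1}&\text{if $A$ is of $\sK$-class,}\\ 0&\text{otherwise.}\end{cases}
 \]
\end{itemize}
\end{theorem}

The two terms in \eqref{eq:radius} correspond to different mechanisms. At distance $\|A^{-1}\|_\op^{-1}$ the solution may cease to exist. If $\kappa(A)$ is smaller, Krylov solvability is lost earlier, while the perturbed operator is still invertible.

\subsection{Perturbations that create Krylov solvability}

For $\lambda\in\C$ consider the operator
\begin{equation}\label{eq:row}
 R_\lambda:\cH\oplus\C\to\cH\,,\qquad R_\lambda(x,\alpha)\;:=\;(A-\lambda)x+\alpha g\,.
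\end{equation}
This is the pencil whose surjectivity is tested in the Hautus criterion of control theory. What matters here is its lower bound. We set
\[
 m_{A,g}(\lambda)\;:=\inf_{\|x\|^2+|\alpha|^2=1}\|R_\lambda(x,\alpha)\|\,,\qquad
 \Omega(A,g)\;:=\;\{\lambda\in\C\,|\,m_{A,g}(\lambda)>0\}\,.
\]
The function $m_{A,g}(\lambda)$ is $1$-Lipschitz in each of $A$, $g$, and $\lambda$. Thus $\Omega(A,g)$ is open. It consists of those $\lambda$ for which $A-\lambda$ is bounded below and $g\notin\ran(A-\lambda)$.

The failure of Krylov solvability will be quantified by the least attainable residual
\[
 \delta(A,g)\;:=\inf_{u\in\cK(A,g)}\|g-Au\|\;=\;\inf_{q(0)=1}\|q(A)g\|\,.
\]
Krylov solvability implies $\delta(A,g)=0$, and the converse holds when $A$ is invertible. As an infimum of continuous functions, $\delta$ is upper semi-continuous on $\cB(\cH)\times\cH$.

\begin{theorem}\label{thm:gain}
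For $A\in\cB(\cH)$ and $g\in\cH\setminus\{0\}$ the following are equivalent.
\begin{itemize}
 \item[(a)] The set $\Omega(A,g)$ does not enclose the origin.
 \item[(b)] There are Krylov solvable pairs $(A_n,g_n)$ with $\|A_n-A\|_\op\to0$ and $\|g_n-g\|\to0$.
 \item[(c)] For every $\varepsilon>0$ there is a compact $E$ with $\|E\|_\op<\varepsilon$ such that $(A+E,g)$ is Krylov solvable.
\end{itemize}
If instead $0\in\widehat{L}$ for a compact set $L\subset\Omega(A,g)$, then for all $A'\in\cB(\cH)$ and $g'\in\cH$
\begin{equation}\label{eq:stagnation}
 \delta(A',g')\;\geqslant\;\min_{L}m_{A,g}-\|A'-A\|_\op-\|g'-g\|\,.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:top}
Let $\mathfrak{S}\subset\cB(\cH)\times\cH$ be the set of Krylov solvable pairs. In the norm topology:
\begin{itemize}
 \item[(i)] the interior of $\mathfrak{S}$ consists of the pairs with $A$ of $\sK$-class;
 \item[(ii)] the closure of $\mathfrak{S}$ consists of the pairs for which $\Omega(A,g)$ does not enclose the origin;
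 \item[(iii)] apart from a meagre set of pairs, a problem with invertible $A$ is Krylov solvable if and only if $\Omega(A,g)$ does not enclose the origin.
\end{itemize}
\end{corollary}

\begin{proof}
Parts (i) and (ii) follow from the two theorems, since $(A,0)$ belongs to $\mathfrak{S}$, has $\Omega(A,0)=\emptyset$, and is a limit of pairs $(A,g)$ with $g\neq0$. The exceptional pairs in (iii) lie in the closed sets $\overline{\mathfrak{S}}\cap\{\delta\geqslant1/k\}$, $k\in\mathbb{N}$. These have empty interior, because they are contained in $\overline{\mathfrak{S}}\setminus\mathfrak{S}$.
\end{proof}

\section{Preliminary properties and examples}\label{sec:prelim}

The first of the following three lemmas collects standard facts.

\begin{lemma}\label{lem:K}
For $A\in\cB(\cH)$ the following are equivalent:
\begin{itemize}
 \item[(a)] $A$ is of $\sK$-class;
 \item[(b)] $\sigma(A)$ does not enclose the origin;
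 \item[(c)] $A$ is invertible and $\se(A)$ does not enclose the origin.
\end{itemize}
On a Hilbert space of any dimension, {\rm(b)} implies that $(A,g)$ is Krylov solvable for every $g$.
\end{lemma}

\begin{proof}
Under (a), the set $\C\setminus\mathcal{W}$ is connected and unbounded, contains $0$, and misses $\sigma(A)$. This gives (b). Under (b), fix $R>\|A\|_\op$ and a path $\gamma$ in the resolvent set from $0$ to the circle $|z|=R$. For small $\eta>0$ the set $\mathcal{W}=\{z\in\D(0,R)\,|\,\dist(z,\gamma)>\eta\}$ gives (a).

Clearly (b) implies (c). On the unbounded component $U$ of $\C\setminus\se(A)$ the operator $A-z$ is Fredholm of index zero, and by the analytic Fredholm theorem $\sigma(A)$ has no accumulation point in $U$. Hence $U\setminus\sigma(A)$ is connected, and (c) implies (b).

Finally, if $h\perp\cK(A,g)$, then $\langle h,(A-z)^{-1}g\rangle$ vanishes for large $|z|$. Under (b) it vanishes at $z=0$ by analytic continuation, so $A^{-1}g\in\overline{\cK(A,g)}$.
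\end{proof}

The second lemma converts a change of datum into a change of operator.

\begin{lemma}\label{lem:move}
Let $A\in\cB(\cH)$, $g\neq0$, and $\|g'-g\|=\theta\|g\|$ with $\theta\leqslant\frac12$. There is an operator $F$ of rank at most two, with $\|F\|_1\leqslant4\theta\|A\|_\op$, such that $(A+F,g)$ is Krylov solvable if and only if $(A,g')$ is.
\end{lemma}

\begin{proof}
The operator $S:=1+\|g\|^{-2}|g'-g\rangle\langle g|$ satisfies $Sg=g'$, $\|S-1\|_1=\theta$, and $\|S^{-1}\|_\op\leqslant2$. Take $F:=S^{-1}AS-A=S^{-1}\big(A(S-1)-(S-1)A\big)$. Then $S$ maps the Krylov subspace and the solutions of $(A+F,g)$ onto those of $(A,g')$.
\end{proof}

The third transfers a problem from an auxiliary space to $\cH$.

\begin{lemma}\label{lem:transfer}
Let $A\in\cB(\cH)$, let $W:\cG\to\cH$ be an isometry, and let $X\in\cB(\cG)$. Set $E:=(WX-AW)W^*$. If $(X,u)$ is Krylov solvable, then so is $(A+E,Wu)$.
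\end{lemma}

\begin{proof}
This follows from $(A+E)W=WX$.
\end{proof}

Before proving the theorems, let us see what they give in concrete cases.

\begin{example}\label{ex:arc}
Let $0<\beta<\frac\pi2$ and let $A$ be the multiplication by $e^{\ii x}$ on $L^2[-\pi+\beta,\pi-\beta]$. Then $\nu_A(z)$ is the distance from $z$ to the arc $\sigma(A)$. For $t<\sin\beta$ the set $\Sigma_t(A)$ misses $(-\infty,0]$. For $t=\sin\beta$ it contains the chord that closes the arc around the origin. Thus $r(A,g)=\sin\beta$ for all $g\neq0$, although $A+E$ is invertible whenever $\|E\|_\op<1$.
\end{example}

\begin{example}
If $A$ is normal or compact, then $A-\lambda$ is invertible whenever it is bounded below, so $\Omega(A,g)=\emptyset$. Unless such an $A$ is of $\sK$-class, every pair $(A,g)$ lies on the boundary of $\mathfrak{S}$. This covers the Volterra operator, the bilateral shift, and the compact weighted shifts of \cite[Sect.~3]{CM}.
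\end{example}

\begin{example}\label{ex:bergman}
Let $G\subset\C$ be a bounded domain, $\cH$ the Bergman space of holomorphic functions in $L^2(G)$, and $A$ the multiplication by $z$. For $\lambda\in G$ and $d(\lambda):=\dist(\lambda,\C\setminus G)$,
\begin{equation}\label{eq:bergman}
 |u(\lambda)|\;\leqslant\;\frac{\|u\|}{\sqrt{\pi}\,d(\lambda)}\,,\qquad
 \|(A-\lambda)u\|\;\geqslant\;\frac{d(\lambda)}{\sqrt2}\,\|u\|\,.
\end{equation}
Both bounds follow by expanding $u$ in powers of $z-\lambda$ on $\D(\lambda,d(\lambda))$. The range of $A-\lambda$ consists of the functions that vanish at $\lambda$, so $\Omega(A,g)$ contains every $\lambda\in G$ with $g(\lambda)\neq0$. If $G=\{1<|z|<7\}$, then $A$ is invertible, and every $g\neq0$ is zero-free on some circle in $G$ centred at $0$. Hence every pair $(A,g)$ with $g\neq0$ has a neighbourhood consisting of well-posed problems that are not Krylov solvable.
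\end{example}

\section{Loss of Krylov solvability}\label{sec:loss}

In this Section $\Phi$ satisfies \eqref{eq:kuroda}. The main step towards Theorem \ref{thm:loss} is the following.

\begin{proposition}\label{prop:loss}
Let $A\in\cB(\cH)$, $g\neq0$, and $t\geqslant0$. If $\Sigma_t(A)$ encloses the origin, then $r(A,g)\leqslant t$. If moreover $t=0$, then $r_\Phi(A,g)=0$.
\end{proposition}

We shall perturb $A$ so that it has as a quotient the multiplication by $z$ on the $L^2$-space of a harmonic measure. The mean value property then prevents Krylov solvability. To control the size of the perturbation we use the following result of Wolff \cite[Theorem 1]{Wol}, whose simply connected case goes back to Makarov and Pommerenke \cite{Mak,Pom}. Here `length' means one-dimensional Hausdorff measure.

\begin{itemize}
 \item[(W)] \emph{The harmonic measure of a bounded simply connected plane domain is carried by a Borel set of $\sigma$-finite length.}
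\end{itemize}

Two lemmas are needed. The first is a variant of Voiculescu's diagonalisation modulo normed ideals \cite{Voi79}, for which we include a direct proof.

\begin{lemma}\label{lem:discrete}
Let $\omega$ be a compactly supported Borel probability measure on $\C$, carried by a Borel set of $\sigma$-finite length, and let $N$ be the multiplication by $z$ on $L^2(\omega)$. For every $\varepsilon>0$ there are a diagonal operator $D$ on $\ell^2$, with eigenvalues in $\operatorname{supp}\omega$, and an isometry $V:L^2(\omega)\to\ell^2$, such that $D^*V-VN^*$ is compact and $\|D^*V-VN^*\|_\Phi\leqslant\varepsilon$.
\end{lemma}

\begin{lemma}\label{lem:approxeig}
Let $\lambda\in\partial\widehat{\Sigma_t(A)}$ and $\eta>0$. Every closed subspace of finite codimension in $\cH$ contains a unit vector $e$ with $\|(A-\lambda)^*e\|\leqslant t+\eta$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:discrete}]
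Let $X\subset\operatorname{supp}\omega$ be a Borel set of full measure and $\sigma$-finite length. For a countable Borel partition $\Pi$ of a subset of $X$ write $|\Pi|:=\Phi\big((\diam Y)_{Y\in\Pi}\big)$.

A Borel set of length less than $\ell$ has, for every $n$, a countable Borel partition whose diameters are at most $\ell/n$ and have sum at most $\ell$. This sequence of diameters is weakly majorised by $\frac{\ell}{n}\mathbf{1}_n$. Hence $|\Pi|\leqslant\ell\,\Phi(\mathbf{1}_n)/n$, which tends to zero by \eqref{eq:kuroda}. Given a countable Borel partition of $X$ and $\eta>0$, first refine it into sets $X_1,X_2,\dots$ of finite length, and then partition each $X_j$ as above with $|\Pi|\leqslant2^{-j}\eta$. The result is a refinement with $|\Pi|\leqslant\eta$ whose diameters form a null sequence. In this way we obtain successive refinements $\Pi_1,\Pi_2,\dots$ with $\sum_n|\Pi_n|\leqslant\varepsilon/5$.

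Let $P_n$ be the orthogonal projection onto the closed span $\mathcal{V}_n$ of the indicator functions $\chi_Y$, $Y\in\Pi_n$, and let $P_0:=0$. The $P_n$'s increase, and they converge strongly to $1$ because the largest diameter in $\Pi_n$ tends to zero. Choose a point $\lambda_Y\in Y$ for each $Y\in\Pi_n$, and let $N_n$ be the multiplication by $\sum_{Y\in\Pi_n}\lambda_Y\chi_Y$. It commutes with $P_n$ and is diagonal on $\mathcal{V}_n$. Both $N-N_n$ and its adjoint map the normalised non-zero $\chi_Y$'s to mutually orthogonal vectors of norm at most $\diam Y$. Therefore $(N-N_n)P_n$ and $(N-N_n)^*P_n$ are compact with $\Phi$-norm at most $|\Pi_n|$, and
\[
 \|N^*P_n-P_nN^*\|_\Phi\;\leqslant\;2|\Pi_n|\,.
\]
Set $Q_n:=P_n-P_{n-1}$, identify $\ell^2$ with $\bigoplus_n\mathcal{V}_n$, and define $D:=\bigoplus_nN_n|_{\mathcal{V}_n}$ and $Vx:=(Q_nx)_n$. Then $V$ is an isometry, and the $n$-th component of $D^*V-VN^*$ is
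\[
 N_n^*Q_n-Q_nN^*\;=\;(N_n-N)^*P_nQ_n+(N^*Q_n-Q_nN^*)\,.
\]
This operator is compact, with $\Phi$-norm at most $3|\Pi_n|+2|\Pi_{n-1}|$, where $|\Pi_0|:=0$. Summing over $n$ concludes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:approxeig}]
The point $\lambda$ belongs to $\Sigma_t(A)$ and is a limit of points outside $\Sigma_t(A)$. Choose one of them, $z$, with $|z-\lambda|<\eta/2$ and $0<\nu_A(z)<t+\eta/2$. By the $C^*$-identity in the Calkin algebra, $\nu_A(z)^2$ is the bottom of the essential spectrum of $(A-z)(A-z)^*$. The spectral subspace of this operator for $[0,(t+\eta/2)^2]$ is thus infinite-dimensional, and it shares a unit vector $e$ with the given subspace. Then $\|(A-\lambda)^*e\|\leqslant t+\eta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:loss}]
Write $Z:=\widehat{\Sigma_t(A)}$, so that $0\in Z$. If $0\in\partial Z$, let $\omega$ be the unit mass at $0$. Otherwise let $\omega$ be the harmonic measure, with pole at $0$, of the component of the interior of $Z$ that contains $0$. This component is bounded and simply connected, and its boundary lies in $\partial Z$. In both cases $\operatorname{supp}\omega\subset\partial Z$ and $\int q\,\mathrm{d}\omega=q(0)$ for all $q$. By (W), Lemma \ref{lem:discrete} applies.

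Fix $\varepsilon>0$, take $N,D,V$ from that lemma, and let $\lambda_1,\lambda_2,\dots\in\partial Z$ be the diagonal entries of $D$. By Lemma \ref{lem:approxeig} we can choose recursively unit vectors $e_j$ such that, with $y_j:=(A-\lambda_j)^*e_j$,
\[
 e_j\perp g,e_1,\dots,e_{j-1}\,,\qquad y_j\perp y_1,\dots,y_{j-1}\,,\qquad\|y_j\|\leqslant t+2^{-j}\varepsilon\,.
\]
Indeed, each step imposes finitely many continuous linear conditions on $e_j$. Let $J:\ell^2\to\cH$ be the isometry that sends the $j$-th basis vector to $e_j$. Then $A^*J-JD^*$ sends it to $y_j$. This operator has norm at most $t+\varepsilon$, and trace norm at most $\varepsilon$ when $t=0$.

Set $W:=JV$ and $E:=W(NW^*-W^*A)$. From
\[
 A^*W-WN^*\;=\;(A^*J-JD^*)V+J(D^*V-VN^*)
\]
we get $\|E\|_\op\leqslant t+2\varepsilon$. When $t=0$, the operator $E$ is compact and $\|E\|_\Phi\leqslant2\varepsilon$. By construction, $W^*(A+E)=NW^*$ and $W^*g=0$.

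For $s>0$ let $g_s:=g+sW\mathbf{1}$, where $\mathbf{1}$ is the constant function. If $q(0)=1$, then
\[
 \|q(A+E)g_s\|\;\geqslant\;\|q(N)W^*g_s\|\;=\;s\|q\|_{L^2(\omega)}\;\geqslant\;s\,\Big|\int q\,\mathrm{d}\omega\Big|\;=\;s\,.
\]
So $(A+E,g_s)$ is not Krylov solvable. For small $s$, Lemma \ref{lem:move} yields $F$ with $\|F\|_1\leqslant\varepsilon$ such that $(A+E+F,g)$ is not Krylov solvable. As $\varepsilon$ is arbitrary, both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:loss}]
Let $r_0$ be the right-hand side of \eqref{eq:radius}.

\emph{Lower bounds.} If $t:=\|E\|_\op<r_0$, then $A+E$ is invertible, and a Neumann series in the Calkin algebra gives $\se(A+E)\subset\Sigma_t(A)$. The latter set does not enclose the origin. By Lemma \ref{lem:K}, $A+E$ is of $\sK$-class and $(A+E,g)$ is Krylov solvable. Thus $r(A,g)\geqslant r_0$. Next, let $A$ be of $\sK$-class and let $E$ be compact with $\|E\|_\Phi<\|A^{-1}\|_\op^{-1}$. Then $A+E$ is invertible and $\se(A+E)=\se(A)$, so $A+E$ is again of $\sK$-class. Thus $r_\Phi(A,g)\geqslant\|A^{-1}\|_\op^{-1}$ in this case.

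\emph{Upper bounds.} If $\se(A)$ encloses the origin, then $A$ is not of $\sK$-class, and $r_0=r(A,g)=r_\Phi(A,g)=0$ by Proposition \ref{prop:loss}. Suppose that it does not. Then $A$ is Fredholm of index zero, and therefore
\[
 \inf_{\|y\|=1}\|A^*y\|\;=\;\|A^{-1}\|_\op^{-1}
\]
whether or not $A$ is invertible. By density, the infimum may be restricted to unit vectors with $\langle y,g\rangle\neq0$. For such a $y$ the operator $E:=-|y\rangle\langle A^*y|$ satisfies $\|E\|_1=\|A^*y\|$ and $(A+E)^*y=0$, whence $g\notin\ran(A+E)$. So both radii are at most $\|A^{-1}\|_\op^{-1}$, which by Lemma \ref{lem:K}(c) vanishes unless $A$ is of $\sK$-class. Proposition \ref{prop:loss} also gives $r(A,g)\leqslant\kappa(A)$. This proves \eqref{eq:radius} and (ii).

\emph{Positivity.} If $r_0>0$, the first part of the proof with $E=0$ shows that $A$ is of $\sK$-class. Conversely, if $A$ is of $\sK$-class, there is a path from $0$ to $\infty$ in its resolvent set. Along it $\nu_A$ is positive, continuous, and tends to infinity, so it has a positive minimum. Hence $\kappa(A)>0$ and $r_0>0$.
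\end{proof}

\section{Gain of Krylov solvability}\label{sec:gain}

\subsection{The obstruction}

\begin{proof}[Proof of \eqref{eq:stagnation} and of {\rm(c)}$\Rightarrow${\rm(b)}$\Rightarrow${\rm(a)} in Theorem \ref{thm:gain}]
Let $L\subset\Omega(A,g)$ be compact with $0\in\widehat{L}$, and let $q(0)=1$. There is $\lambda\in L$ with $|q(\lambda)|\geqslant1$. Division by $z-\lambda$ gives $q(A')g'=(A'-\lambda)x+q(\lambda)g'$ for some $x\in\cH$. Hence
\[
 \|q(A')g'\|\;\geqslant\;m_{A',g'}(\lambda)\;\geqslant\;m_{A,g}(\lambda)-\|A'-A\|_\op-\|g'-g\|\,,
\]
which proves \eqref{eq:stagnation}. As $\min_Lm_{A,g}>0$, no pair near $(A,g)$ is Krylov solvable. Thus (b) implies (a). That (c) implies (b) is obvious.
\end{proof}

It remains to show that there is no other obstruction. We first prove (c) under an index condition on the operator alone, and then reduce the general case to that one.

\subsection{An index criterion}

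In this Subsection $B$ is a bounded operator on a separable infinite-dimensional Hilbert space $\cG$. Its left essential spectrum $\sle(B)$ is the non-empty compact set of those $\lambda$ for which $(B-\lambda)x_n\to0$ along some orthonormal sequence $(x_n)_n$. One has $\lambda\notin\sle(B)$ exactly when $B-\lambda$ has closed range and finite-dimensional kernel. For such $\lambda$ the index
\[
 \dim\ker(B-\lambda)-\dim\ker(B-\lambda)^*\;\in\;\mathbb{Z}\cup\{-\infty\}
\]
is locally constant. Let $\Lambda^-(B)$ be the set of $\lambda\notin\sle(B)$ at which it is negative. This set is bounded and open, its boundary lies in $\sle(B)$, and it is unchanged by compact perturbations of $B$.

\begin{proposition}\label{prop:index}
Assume that $\Lambda^-(B)$ does not enclose the origin, and let $h\in\cG\setminus\{0\}$. Then $(B+K,h)$ is Krylov solvable for some compact $K$ of arbitrarily small operator norm.
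\end{proposition}

We use the theorems of Voiculescu \cite{Voi76} and of Apostol, Foia\c{s} and Voiculescu \cite{AFV} in the following form.

\begin{itemize}
 \item[(V)] \emph{Let $\mathcal{A}\subset\cB(\cG)$ be a separable $C^*$-algebra containing the identity, and let $\varrho$ be a unital representation of $\mathcal{A}$ on a separable space $\cG_\varrho$ which vanishes on the compact operators in $\mathcal{A}$. There are unitaries $U_k:\cG\oplus\cG_\varrho\to\cG$ such that, for every $a\in\mathcal{A}$, the operators $aU_k-U_k(a\oplus\varrho(a))$ are compact and tend to zero in norm.}
 \item[(AFV)] \emph{If $T$ is a bounded operator on a separable infinite-dimensional Hilbert space and $\Lambda^-(T)=\emptyset$, there are finite-rank orthogonal projections $P_n$ such that $P_n\to1$ strongly and $\|(1-P_n)TP_n\|_\op\to0$.}
\end{itemize}

The next lemma is a standard consequence of (V), in which we keep track of one vector. The lemma after it adapts the idea behind the models of Apostol and Morrel \cite{AM}, namely to concentrate the negative index in a subnormal block.

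\begin{lemma}\label{lem:absorb}
Let $D$ be a diagonal operator on $\ell^2$ with eigenvalues in $\sle(B)$, let $h\in\cG\setminus\{0\}$, and let $\varepsilon>0$. There is an isometry $W:\cG\oplus\ell^2\to\cG$ such that $W(h\oplus0)=h$ and $BW-W(B\oplus D)$ is compact with norm at most $\varepsilon$.
\end{lemma}

\begin{lemma}\label{lem:norm}
Under the assumptions of Proposition \ref{prop:index}, $(B+E,h)$ is Krylov solvable for some $E\in\cB(\cG)$ of arbitrarily small norm.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:absorb}]
Assume $\|h\|=1$, and let $\mathcal{A}$ be the $C^*$-algebra generated by $1$, $B$, and $|h\rangle\langle h|$. For $\lambda\in\sle(B)$ take an orthonormal sequence with $(B-\lambda)x_n\to0$. A weak-$*$ limit point of the states $a\mapsto\langle x_n,ax_n\rangle$ vanishes on the ideal of compact operators in $\mathcal{A}$ and on $(B-\lambda)^*(B-\lambda)$. Its GNS representation $\varrho_\lambda$ therefore vanishes on that ideal, and $\varrho_\lambda(B)$ has the eigenvalue $\lambda$. Let $\varrho$ be the direct sum of the $\varrho_\lambda$'s over the diagonal entries of $D$. Then $D$ is the restriction of $\varrho(B)$ to an invariant subspace, which we identify with $\ell^2$.

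Take $U_k$ from (V) and set $u_k:=U_k(h\oplus0)$. The choice $a=|h\rangle\langle h|$ gives $\langle h,u_k\rangle h-u_k\to0$. After multiplying each $U_k$ by a phase we thus have $u_k\to h$. There are unitaries $Z_k$, equal to the identity on $\{h,u_k\}^\perp$, with $Z_ku_k=h$ and $\|Z_k-1\|_\op\to0$. For large $k$, the restriction of $Z_kU_k$ to $\cG\oplus\ell^2$ is the required isometry.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:norm}]
Fix $\varepsilon>0$ and set
\[
 G:=\Lambda^-(B)\,,\qquad d(z):=\dist(z,\C\setminus G)\,,\qquad L:=\{\varepsilon\leqslant d\leqslant3\varepsilon\}\,.
\]
As $L$ is a compact subset of $G$, we have $0\notin\widehat{L}$. Some of the auxiliary spaces below may be $\{0\}$, for instance when $G$ is empty. This does not affect the argument.

\emph{Step 1: adding a normal operator.} Let $N_0$ be the multiplication by $z$ on $L^2(L)$, with area measure. Let $N_1$ be a diagonal operator whose eigenvalues have infinite multiplicity and form a countable dense subset of $\{0<d\leqslant3\varepsilon\}$. Set $N:=N_0^{(\infty)}\oplus N_1$, where the superscript denotes the sum of countably many copies, and
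\[
 \widetilde{B}:=B\oplus N\,,\qquad\widetilde{h}:=h\oplus0\,.
\]
Every point of $\sigma(N)$ is within $3\varepsilon$ of $\partial G\subset\sle(B)$. By the spectral theorem, $N$ is within $4\varepsilon$ of a normal operator with finite spectrum contained in $\sle(B)$. Lemma \ref{lem:absorb} then provides an isometry $W$ from the space of $\widetilde{B}$ into $\cG$ with
\begin{equation}\label{eq:W}
 W\widetilde{h}=h\,,\qquad\|BW-W\widetilde{B}\|_\op\leqslant5\varepsilon\,.
\end{equation}

\emph{Step 2: removing the negative index.} Let $\mathcal{Y}_0$ be the closure of the polynomials in $L^2(L)$, and let $Q$ be the compression of $N_0$ to $\mathcal{Y}_0^\perp$. The subspace $\mathcal{Y}:=\mathcal{Y}_0^{(\infty)}$ is invariant under $\widetilde{B}$. For $\mu\notin\widehat{L}$, Runge's theorem shows that $(z-\mu)^{-1}$ multiplies $\mathcal{Y}_0$ into itself. Hence
\begin{equation}\label{eq:specY}
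 \sigma(\widetilde{B}|_{\mathcal{Y}})\;\subset\;\widehat{L}\,.
\end{equation}
The compression of $\widetilde{B}$ to $\mathcal{Y}^\perp$ is $T:=B\oplus Q^{(\infty)}\oplus N_1$. We claim that $\Lambda^-(T)=\emptyset$, and distinguish three cases.

If $d(\lambda)>3\varepsilon$, then $\lambda$ lies in the bounded open set $\{d>2\varepsilon\}$. Each boundary point $w$ of this set satisfies $\D(w,\varepsilon)\subset L$. The maximum principle and the mean value inequality give
\[
 |q(\lambda)|\;\leqslant\;(\sqrt{\pi}\,\varepsilon)^{-1}\|q\|_{L^2(L)}\qquad\text{for all }q\,.
\]
Consequently $u:=(z-\lambda)^{-1}\in L^2(L)$ does not belong to $\mathcal{Y}_0$. Otherwise polynomials of the form $1-(z-\lambda)q_n$, all equal to $1$ at $\lambda$, would tend to zero in $L^2(L)$. On the other hand $(N_0-\lambda)u=\mathbf{1}\in\mathcal{Y}_0$. The projection of $u$ onto $\mathcal{Y}_0^\perp$ is thus an eigenvector of $Q$ with eigenvalue $\lambda$. So $\ker(T-\lambda)$ is infinite-dimensional, and $\lambda\in\sle(T)$.

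If $0<d(\lambda)\leqslant3\varepsilon$, then $\lambda\in\sle(N_1)\subset\sle(T)$.

If $d(\lambda)=0$ and $\lambda\notin\sle(T)$, then $\lambda\notin\sle(B)\cup G$, so $B-\lambda$ has non-negative index. The operator $Q^*$ is a restriction of $N_0^*$ and has no eigenvalues, and $\lambda$ is not an eigenvalue of $N_1$. Hence $\ker(T-\lambda)^*=\ker(B-\lambda)^*$, and the index of $T-\lambda$ is non-negative too. The claim is proved.

\emph{Step 3: a Krylov solvable compression.} Take projections $P_n$ on $\mathcal{Y}^\perp$ as in (AFV), and let $X_n$ be the compression of $\widetilde{B}$ to $\cG_n:=\mathcal{Y}\oplus\ran P_n$. As $\mathcal{Y}$ is invariant,
\begin{equation}\label{eq:Xn}
 \|\widetilde{B}|_{\cG_n}-X_n\|_\op\;=\;\|(1-P_n)TP_n\|_\op\;\longrightarrow\;0\,.
\end{equation}
Moreover $X_n$ is block upper triangular. By \eqref{eq:specY}, $\sigma(X_n)$ is contained in the union of $\widehat{L}$ and a finite set. This union has connected complement, and since $0\notin\widehat{L}$ the complement contains a point $s_n$ with $|s_n|\leqslant\varepsilon$. By Lemma \ref{lem:K}, the pair $(X_n-s_n,P_n\widetilde{h})$ is Krylov solvable; note that $\widetilde{h}\in\mathcal{Y}^\perp$.

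Apply Lemma \ref{lem:transfer} with the isometry $W|_{\cG_n}$. In view of \eqref{eq:W} and \eqref{eq:Xn}, for large $n$ we obtain $E_n$ with $\|E_n\|_\op\leqslant7\varepsilon$ such that $(B+E_n,WP_n\widetilde{h})$ is Krylov solvable. As $WP_n\widetilde{h}\to h$, Lemma \ref{lem:move} gives, for large $n$, a Krylov solvable pair $(B+E,h)$ with $\|E\|_\op\leqslant8\varepsilon$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:index}]
We may assume that $h\in\ran B$. Indeed, $0\notin\Lambda^-(B)$, so $B$ is either invertible or not bounded below. In the second case, given $\eta>0$, take a unit vector $x$ with $\|Bx\|\leqslant\eta$ and replace $B$ by $B+|\eta h-Bx\rangle\langle x|$. The new operator maps $x/\eta$ to $h$, has the same set $\Lambda^-$, and is within $\eta(1+\|h\|)$ of $B$. So let $h=Bf$, where necessarily $f\neq0$.

In the Banach space of compact operators on $\cG$ consider the open sets
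\[
 \mathcal{O}_k\;:=\;\{K\,|\,\delta(B+K,f)<1/k\}\,,\qquad k\in\mathbb{N}\,.
\]
We show that they are dense. Let $K_0$ be compact. Since $\Lambda^-(B+K_0)=\Lambda^-(B)$, Lemma \ref{lem:norm} provides $E$ of arbitrarily small norm such that $B':=B+K_0+E$ satisfies $\delta(B',f)=0$. Pick $q$ with $q(0)=1$ and $\|q(B')f\|<1/k$, and let $P$ be the orthogonal projection onto $\spn\{(B')^jf\,|\,0\leqslant j\leqslant\deg q\}$. Then $q(B+K_0+EP)f=q(B')f$, so $K_0+EP\in\mathcal{O}_k$.

By Baire's theorem there are compact operators $K$ of arbitrarily small norm with $\delta(B+K,f)=0$. For them, $f$ lies in the closed span of the vectors $(B+K)^jf$ with $j\geqslant1$. This says that $f$ is a Krylov solution for the pair $(B+K,h+Kf)$. Lemma \ref{lem:move} brings the datum back to $h$, at the cost of a finite-rank perturbation whose norm tends to zero with $\|K\|_\op$.
\end{proof}

\subsection{Reduction to the index criterion}

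The set $\Lambda^-(A)$ may enclose the origin even though $\Omega(A,g)$ does not. We therefore pass to an invariant subspace that retains only the part of the negative index which is relevant to $g$.

\begin{lemma}\label{lem:local}
Let $\cH$ be separable, $A\in\cB(\cH)$, and $g\neq0$. Let $\mathcal{M}$ be the closed span of
\[
 \mathcal{X}\;:=\;\{x\in\cH\,|\,(A-\lambda)x\in\C g\ \text{ for some }\lambda\in\C\}\,.
\]
Let $D$ be a diagonal operator on $\ell^2$ whose eigenvalues have infinite multiplicity and form a dense subset of $\sle(A)$. Then $\mathcal{M}$ contains $g$ and is invariant under $A$, and for $B:=A|_{\mathcal{M}}\oplus D$ the set $\Lambda^-(B)\setminus\Omega(A,g)$ is at most countable.
\end{lemma}

\begin{proof}
The vectors $-\lambda(A-\lambda)^{-1}g$ belong to $\mathcal{X}$ and tend to $g$ as $\lambda\to\infty$. Hence $g\in\mathcal{M}$, and it follows that $A\mathcal{X}\subset\mathcal{M}$. Choose a dense sequence $(x_j)_j$ in $\mathcal{X}$, with $(A-\lambda_j)x_j=\alpha_jg$. We show that every $\mu\in\Lambda^-(B)$ different from all the $\lambda_j$'s belongs to $\Omega(A,g)$.

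Since $\mu\notin\sle(D)=\sigma(D)=\sle(A)$, both $A-\mu$ and $A|_{\mathcal{M}}-\mu$ have closed range, and the latter operator has negative index. The identity
\[
 (\lambda_j-\mu)x_j\;=\;(A-\mu)x_j-\alpha_jg
\]
shows that the closed subspace $(A-\mu)\mathcal{M}+\C g$ contains every $x_j$, and hence equals $\mathcal{M}$. So $(A-\mu)\mathcal{M}$ has codimension at most one in $\mathcal{M}$. As the index is negative, $A|_{\mathcal{M}}-\mu$ must be injective and $g\notin(A-\mu)\mathcal{M}$. In other words, the operator $R_\mu$ of \eqref{eq:row} is injective on $\mathcal{M}\oplus\C$. But $\ker R_\mu\subset\mathcal{M}\oplus\C$ by the definition of $\mathcal{X}$, so $R_\mu$ is injective on $\cH\oplus\C$. Its range $\ran(A-\mu)+\C g$ is closed. Therefore $R_\mu$ is bounded below.
\end{proof}

\begin{proof}[Proof of {\rm(a)}$\Rightarrow${\rm(c)} in Theorem \ref{thm:gain}]
We first reduce to separable $\cH$. For each $\lambda$ in a countable dense subset of $\C\setminus\Omega(A,g)$ choose unit vectors $(x_n,\alpha_n)$ with $R_\lambda(x_n,\alpha_n)\to0$. All these $x_n$'s, together with $g$, lie in a separable infinite-dimensional subspace $\cH_0$ that reduces $A$. The open set $\Omega(A|_{\cH_0},g)$ misses the chosen points, so it is contained in $\Omega(A,g)$. It therefore suffices to construct $E$ on $\cH_0$ and extend it by zero.

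Let then $\cH$ be separable, and take $\mathcal{M}$, $D$, $B$ as in Lemma \ref{lem:local}. We check that $\Lambda^-(B)$ does not enclose the origin. Let $L\subset\Lambda^-(B)$ be compact. As $\Lambda^-(B)$ is open and $\Lambda^-(B)\setminus\Omega(A,g)$ is at most countable, each point of $L$ is the centre of an open disc whose boundary circle lies in $\Omega(A,g)$. Finitely many of these discs cover $L$. The union $L'$ of their boundaries is a compact subset of $\Omega(A,g)$ with $\widehat{L}\subset\widehat{L'}$. By (a), $0\notin\widehat{L}$.

Proposition \ref{prop:index} now gives a compact $K$ with $\|K\|_\op<\varepsilon/2$ such that $(B+K,g\oplus0)$ is Krylov solvable. Apply Lemma \ref{lem:absorb} to $A$, $D$, and $g$, and restrict the resulting isometry to $\mathcal{M}\oplus\ell^2$. This yields an isometry $W:\mathcal{M}\oplus\ell^2\to\cH$ such that $W(g\oplus0)=g$ and $AW-WB$ is compact with norm at most $\varepsilon/2$. The operator
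\[
 E\;:=\;\big(W(B+K)-AW\big)W^*
\]
is compact, $\|E\|_\op<\varepsilon$, and $(A+E,g)$ is Krylov solvable by Lemma \ref{lem:transfer}.
\end{proof}

\section{Limits on the admissible perturbations}\label{sec:sharp}

\subsection{Trace class perturbations need not destroy Krylov solvability}

\begin{proposition}\label{prop:trace}
Let $U$ be a diagonal unitary operator on $\ell^2$, and let $E$ be of trace class with $U+E$ injective. Then $(U+E,g)$ is Krylov solvable for every $g$. In particular, if the eigenvalues of $U$ are dense in the unit circle, then $U$ is not of $\sK$-class, and yet $(U+E,g)$ is Krylov solvable whenever $\|E\|_1<1$.
\end{proposition}

Thus Theorem \ref{thm:loss}(ii) holds exactly for the symmetric norms that satisfy \eqref{eq:kuroda}. The proof is a trace computation in the spirit of Voiculescu's approach to the Berger--Shaw inequality \cite{Voi80}.

\begin{proof}
Let $P$ be the orthogonal projection onto $\cK:=\overline{\cK(U+E,g)}$, and write $UP=T+X$ with $T:=PUP$ and $X:=(1-P)UP$. By the invariance of $\cK$, the operator $X=-(1-P)EP$ is of trace class. We have $T^*X=0$, and
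\[
 P-T^*T=X^*X\,,\qquad P-TT^*=(P-UPU^*)+TX^*+XT^*+XX^*\,.
\]
In an orthonormal basis of eigenvectors of $U$ the diagonal entries of $P-UPU^*$ vanish. Summing diagonal entries, we find that the positive operator $P-TT^*$ is of trace class and that
\[
 \tr(P-TT^*)\;=\;\tr(XX^*)\;=\;\tr(P-T^*T)\,.
\]
Hence $T$ is Fredholm on $\cK$. The operators $T^*T$ and $TT^*$ are unitarily equivalent on the complements of their kernels, so the equality of traces says that $T$ has index zero. Then $(U+E)|_{\cK}=T+PEP$ is injective and of index zero. It therefore maps $\cK$ onto $\cK$, which contains $g$.
\end{proof}

\subsection{Small Schatten class perturbations need not create Krylov solvability}

Let $A$ be the operator of Example \ref{ex:bergman} for the slit annulus $G=\{1<|z|<7\}\setminus(1,7)$, and let $g=\mathbf{1}$. The operator $A$ is invertible. It is the norm limit of the multiplications by $z^{1-1/n}$, with $\arg z\in(0,2\pi)$, and these are of $\sK$-class because their spectra miss a ray from the origin. Thus $(A,g)$ satisfies the equivalent conditions of Theorem \ref{thm:gain}.

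\begin{proposition}\label{prop:schatten}
For this pair and every $p\in[1,\infty)$ there is $\varepsilon_p>0$ such that $(A+E,g)$ is not Krylov solvable whenever $\|E\|_p\leqslant\varepsilon_p$.
\end{proposition}

For integer $p$ we use the regularised determinant $\det_p(1+X)$, see \cite[Sect.~XI.9]{DS} and \cite{Sim}. It is holomorphic in $X$ on the $p$-th Schatten class, equals $1$ at $X=0$, and is non-zero exactly when $1+X$ is invertible. In that case
\begin{equation}\label{eq:det}
 |{\det}_p(1+X)|\,\big(1+\|(1+X)^{-1}\|_\op\big)\;\leqslant\;\exp\big(c_p(1+\|X\|_p^p)\big)\,.
\end{equation}
The passage across the slit is an argument of Levinson--Sj\"oberg type (see \cite{Dom}), carried out with the mean value inequality for small exponents of Hardy--Littlewood and Fefferman--Stein \cite{FS}.

\begin{proof}
Since $\|E\|_p$ decreases in $p$, we may take $p$ to be an integer. Let $\|E\|_p\leqslant\varepsilon_p\leqslant1$. The constants $C$ below depend only on $p$. For $\lambda\in G$ the operator $R_\lambda$ is invertible, with
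\[
 R_\lambda^{-1}f\;=\;\Big(\frac{f-f(\lambda)}{z-\lambda},\,f(\lambda)\Big)\,,\qquad\|R_\lambda^{-1}\|_\op\leqslant C\,d(\lambda)^{-2}
\]
by \eqref{eq:bergman}. Its analogue for $A+E$ is $R'_\lambda=(1+X(\lambda))R_\lambda$, where $X(\lambda)$ is $E$ composed with the first component of $R_\lambda^{-1}$. The function $\Delta(\lambda):=\det_p(1+X(\lambda))$ is holomorphic on $G$, and $\|X(\lambda)\|_p\leqslant C\varepsilon_p\,d(\lambda)^{-2}$. Fix $\varepsilon_p$ so small that
\begin{equation}\label{eq:small}
 \|X(\lambda)\|_\op\leqslant\tfrac12\quad\text{and}\quad|\Delta(\lambda)|\geqslant\tfrac12\qquad\text{whenever }d(\lambda)\geqslant\tfrac14\,.
\end{equation}

Let $\|q(A+E)g\|\leqslant1$. It suffices to prove that $|q(0)|\leqslant C$, for then $\delta(A+E,g)\geqslant1/C$. As $q(A+E)g=R'_\lambda(x,q(\lambda))$ for some $x$, we have $|q(\lambda)|\leqslant\|(R'_\lambda)^{-1}\|_\op$ wherever $\Delta(\lambda)\neq0$. By \eqref{eq:small}, $|q|\leqslant C$ where $d\geqslant\frac14$. This includes the part of the circle $|z|=4$ outside $\D(4,\frac12)$. By the maximum principle, it remains to bound the continuous subharmonic function $u:=\log^+|q|$ on $\D(4,\frac12)$.

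By \eqref{eq:det}, on $G$ we have
\[
 \log^+|\Delta|\leqslant Cd^{-2p}\,,\qquad u\leqslant Cd^{-2p}+\log^+(1/|\Delta|)\,.
\]
Let $3\leqslant x\leqslant5$ and $0<y\leqslant1$. The disc $\D(x+\ii,1-\frac y2)$ contains $\D(x+\ii y,\frac y2)$, and $d\geqslant\frac y2$ on it. At its centre $|\Delta|\geqslant\frac12$. By the sub-mean value inequality for $\log|\Delta|$, the area integral of $\log^+(1/|\Delta|)$ over this disc is at most $Cy^{-2p}$. Hence
\[
 \int_{\D(x+\ii y,\,y/2)}u\;\leqslant\;Cy^{-2p}\,.
\]
For $0<s\leqslant1$ the rectangle $S_s:=[3,5]\times[\frac s2,s]$ has area $s$ and is covered by at most $C/s$ such discs with $y=\frac34s$. With $\alpha:=1/(4p+4)$, H\"older's inequality gives
\[
 \int_{S_s}u^\alpha\;\leqslant\;(Cs^{-2p-1})^\alpha s^{1-\alpha}\;\leqslant\;Cs^{1/2}\,.
\]
Summing over $s=2^{-j}$, and arguing likewise below the slit, we obtain $\int_{\D(4,1)}u^\alpha\leqslant C$.

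Let $M$ be the maximum of $(1-|z-4|)^2u(z)^\alpha$ on $\overline{\D(4,1)}$. We may assume $M>0$. Let it be attained at $z_0$, and set $\rho:=\frac12(1-|z_0-4|)$. On $\D(z_0,\rho)$ we have $u\leqslant4^{1/\alpha}u(z_0)$, so
\[
 u(z_0)\;\leqslant\;\frac{1}{\pi\rho^2}\int_{\D(z_0,\rho)}u\;\leqslant\;\frac{C\,u(z_0)^{1-\alpha}}{\rho^2}\int_{\D(4,1)}u^\alpha\,.
\]
Thus $M=4\rho^2u(z_0)^\alpha\leqslant C$, and $u\leqslant C$ on $\D(4,\frac12)$.
\end{proof}

\section{Conclusions and perspectives}\label{sec:concl}

Bounded inverse problems with non-zero datum on an infinite-dimensional Hilbert space fall into three types, which can be recognised from the unperturbed problem alone. If $A$ is of $\sK$-class, all nearby problems are Krylov solvable. If $\Omega(A,g)$ encloses the origin, none of them is. In every other case both behaviours are produced by compact perturbations of $A$ of arbitrarily small norm, with the datum left unchanged. In particular, for norm convergence of bounded operators and data, we have identified all the limits of Krylov solvable problems and all the limits of problems that are not Krylov solvable. This is the issue of persistence raised in questions II and III of \cite[Sect.~2]{CM}.

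Some matters are not settled here. Inequality \eqref{eq:stagnation} bounds from below the distance from a problem of the second type to the Krylov solvable ones, but we have no exact formula analogous to \eqref{eq:radius}. Proposition \ref{prop:schatten} excludes the Schatten norms from Theorem \ref{thm:gain}(c), without determining which symmetric norms are admissible there. Finally, our arguments use both the boundedness of $A$ and the geometry of Hilbert space, so they do not address the unbounded problems of \cite[Sect.~2, question IV]{CM} or the Banach space setting of \cite{Car}.

\end{document}
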